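# Truncated Back-propagation with a Retained Adjoint Is Optimal for Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated back-propagation estimates the gradient of a bilevel problem by differentiating only the last $K$ steps of the lower-level solver. For fixed $K$ the estimate is biased, and exact convergence has been claimed only under restrictive structural conditions. We study a variant in which the solver uses momentum and the adjoint left at the truncation point initializes the next backward pass. For deterministic problems with a locally strongly convex lower level, we prove that the hypergradient tends to zero for every $K\ge1$, with no structural conditions. If $\kappa$ is the lower-level condition number, every depth $1\le K\le 8\sqrt\kappa$ finds an $\epsilon$-stationary point in $O(\kappa^{7/2}\epsilon^{-2})$ oracle calls. We prove a lower bound that matches up to an absolute constant, even for randomized algorithms with Hessian-vector products. Previously, the complexity was known only up to logarithmic factors, for gradient oracles and a restricted parameter range. The best bound we know of for one inner step per iteration was $\widetilde O(\kappa^5\epsilon^{-2})$.

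## 1 INTRODUCTION

Many problems in hyperparameter optimization and meta learning have the bilevel form
$$\min_\lambda\ F(\lambda):=f(w^*(\lambda),\lambda)\quad\text{s.t.}\quad w^*(\lambda)\text{ is a local minimizer of }g(\cdot,\lambda),\tag{1}$$
with parameter $w$, hyperparameter $\lambda$, upper-level objective $f$ and lower-level objective $g$. One can approximate $\nabla F$ by back-propagating through an iterative solver for $g$, but the memory required grows with the number of solver steps.

Shaban et al. [1] analyzed $K$-step truncated reverse-mode differentiation ($K$-RMD), which keeps only the last $K$ steps. Their Theorem 1 gives convergence up to a bias that decays geometrically in $K$. Their Theorem 2 states that, on deterministic problems, every $K\ge1$ gives an exact stationary point. It has no rate, and it assumes a full-rank mixed Hessian and a non-interference condition on $\nabla_\lambda f$. Their Theorem 3 shows that the latter condition cannot be dropped.

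Later work counts the oracle calls needed to reach $\|\nabla F\|\le\epsilon$ (see Table 1). Ji et al. [2] and Zhou et al. [3] quantify the error that remains when a fixed number of steps is differentiated. For implicit differentiation with one inner step per iteration, they obtain rates of order $\kappa^6\epsilon^{-2}$ and $\kappa^5\epsilon^{-2}$, respectively. Gu et al. [4] leave a better dependence on $\kappa$ for single-loop methods as future work. Chen et al. [5] give an upper bound $\widetilde O(\kappa^{7/2}\epsilon^{-2})$ with accelerated inner loops, and a lower bound $\Omega(\kappa^{5/2}\epsilon^{-2})$.

The closest result is due to Zhang et al. [6], who show that the exponent $7/2$ is correct for gradient oracles, up to logarithmic factors. Their oracle excludes Hessian-vector products, on which back-propagation relies. They leave open the exact logarithmic factors, the case of a rapidly varying lower-level Hessian, and coarser accuracies.

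In this paper, we determine the noiseless complexity up to an absolute constant and show that a form of truncated back-propagation attains it.

- Theorem 1 gives exact convergence at every depth, without the rank and non-interference conditions. It holds with the optimal rate already for $K=1$.
- Theorem 2 is the matching lower bound. It has no logarithmic loss, allows Hessian-vector products and randomization, and holds for every Lipschitz constant of the Hessian.

Some change to $K$-RMD is needed: Section 4 shows that the unmodified method can fail even under the conditions of [1, Theorem 2].

### 1.1 Applications

**Hyperparameter optimization.** The rank condition of [1] requires at least as many hyperparameters as parameters. It therefore fails when a few regularization weights are tuned, and also in the data hypercleaning experiment of [1], where a persistent bias was observed. Theorem 1 places no condition on the dimensions.

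**Meta learning.** A fixed finite family of tasks gives a problem of the form (1) by stacking the task parameters. A shared representation enters $f$ directly, which can violate non-interference. Theorem 1 permits such dependence.

## 2 BILEVEL OPTIMIZATION

### 2.1 Setup

Let $\lambda\in\mathbb R^N$ and $w\in\mathbb R^M$. Norms are Euclidean or operator norms, and $\mathrm d$ denotes a total derivative.

**Assumption 1.** There are $\alpha,\beta,G,\Delta>0$ and $\rho\ge0$ such that:

1. $\nabla f$ and $\nabla g$ are $\beta$-Lipschitz in $(w,\lambda)$, and $\|\nabla_wf\|\le G$.
2. $g$ is $C^2$, and $\nabla_{w,w}g$ and $\nabla_{\lambda,w}g$ are $\rho$-Lipschitz in $(w,\lambda)$.
3. $w^*:\mathbb R^N\to\mathbb R^M$ is continuous, and at each $(w^*(\lambda),\lambda)$ we have $\nabla_wg=0$ and $\nabla_{w,w}g\succeq\alpha I$.
4. $F(\lambda_0)-\inf F\le\Delta$.

The function $g$ need not be convex away from $w^*$. We write
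$$\kappa=\beta/\alpha,\qquad \ell=\beta+\rho G/\alpha,\qquad\Lambda=\kappa^2\ell .$$
Rates stated in terms of $\kappa$ and $\epsilon$ alone treat $\beta,\rho,G,\Delta$ as positive constants, so that $\Lambda\asymp\kappa^3$.

An *oracle call* takes a point and a direction. It returns the values and gradients of $f$ and $g$ at the point, and the product of $\nabla^2g$ with the direction.

As in [2–6], we define $F$ through the minimizer $w^*$. Shaban et al. use the $T$-th solver iterate instead. Under strong convexity, the two hypergradients differ by an amount exponentially small in $T$ [7].

### 2.2 Computing the hypergradient

The implicit function theorem gives
$$\nabla F=\nabla_\lambda f-\Gamma v^*,\qquad v^*=H^{-1}\nabla_wf,\tag{2}$$
where $H=\nabla_{w,w}g$, $\Gamma=\nabla_{\lambda,w}g$, and all derivatives are taken at $(w^*(\lambda),\lambda)$. Methods differ in how much work they spend on $w^*$ and $v^*$ between updates of $\lambda$.

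**Table 1.** Oracle calls to reach $\|\nabla F\|\le\epsilon$, omitting one-time initialization costs. The exponent $q$ is a numerical constant from [6].

| Upper bounds | Inner steps per update | Calls |
|---|---|---|
| Single-loop implicit differentiation [3] | $1$ | $O(\kappa^5\epsilon^{-2})$ |
| Accelerated inner loops [5, 6] | $\widetilde O(\sqrt\kappa)$ | $\widetilde O(\kappa^{7/2}\epsilon^{-2})$ |
| **Theorem 1** | any $K\le8\sqrt\kappa$ | $O(\kappa^{7/2}\epsilon^{-2})$ |

| Lower bounds | Algorithms covered | Calls |
|---|---|---|
| [5] | deterministic, Hessian-vector products | $\Omega(\kappa^{5/2}\epsilon^{-2})$ |
| [6] | randomized, gradients | $\Omega(\kappa^{7/2}\epsilon^{-2}/\log^q\kappa)$ |
| **Theorem 2** | randomized, Hessian-vector products | $\Omega(\kappa^{7/2}\epsilon^{-2})$ |

## 3 TRUNCATED BACK-PROPAGATION WITH A RETAINED ADJOINT

Fix a depth $K\ge1$ and set
$$\gamma=\frac1{4\beta},\qquad\theta=\frac1{2\sqrt\kappa},\qquad\omega=1-(1-\theta/4)^K .$$
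Outer iteration $\tau$ works at $\lambda=\lambda_\tau$. Its forward pass takes $K$ steps of Polyak's heavy-ball method [8]. For $t=0,\dots,K-1$,
$$p_{t+1}=(1-\theta)p_t-\gamma\nabla_wg(w_t,\lambda),\qquad w_{t+1}=w_t+p_{t+1}.\tag{3}$$
Let $H_t$ and $\Gamma_t$ be the two Hessian blocks at $(w_t,\lambda)$. The backward pass computes, for $t=K-1,\dots,0$,
$$q_t=(1-\theta)q_{t+1}-\gamma\big(H_tv_{t+1}-\nabla_wf(w_t,\lambda)\big),\qquad v_t=v_{t+1}+q_t,\tag{4}$$
and returns
$$h_\tau=\frac1K\sum_{t=0}^{K-1}\big(\nabla_\lambda f(w_t,\lambda)-\Gamma_tv_{t+1}\big).\tag{5}$$
The next outer iteration starts from $(w_0,p_0)\leftarrow(w_K,p_K)$ and $(v_K,q_K)\leftarrow(v_0,q_0)$. Each iteration uses $2K$ oracle calls and $O(MK+N)$ memory.

The first iteration starts with
$$p_0=v_K=q_K=0,\qquad\|w_0-w^*(\lambda_0)\|\le\frac{G}{32\sqrt\kappa\,\ell}.\tag{6}$$
If $g(\cdot,\lambda_0)$ is globally $\alpha$-strongly convex, Nesterov's method [9] finds such a $w_0$ from distance $D$ in $O(\sqrt\kappa\log(2+\kappa\ell D/G))$ calls.

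In iteration $\tau$, we allow each product $H_tv_{t+1}$ and $\Gamma_tv_{t+1}$ an error of norm at most $\zeta_\tau=(1-\omega)^\tau G/32$. A forward difference of $\nabla g$ with step $s$ along $v$ has error at most $\rho s\|v\|^2/2$ in each block. Our upper bounds therefore also hold for an oracle that returns only gradients.

### 3.1 General properties

We first check that (4)–(5) is back-propagation through (3), written in convenient coordinates.

**Proposition 1.** *Suppose the products are exact. Define $(a_t,b_t)$ by $v_t=\gamma(a_t+b_t)$ and $q_t=\gamma\big(a_t-\frac{\theta}{1-\theta}b_t\big)$. Treating $(a_K,b_K)$ as constant, let*
$$\mathcal S=\sum_{t=0}^{K-1}f(w_t,\lambda)+a_K^\top w_K+b_K^\top p_K .$$
*Then $Kh_\tau=\mathrm d_\lambda\mathcal S$ and $(a_0,b_0)=\mathrm d_{(w_0,p_0)}\mathcal S$.*

The proof is in Appendix A. Ordinary truncation computes $(a_0,b_0)$ and discards it. Retaining it changes the nature of the error, which is now controlled by the recent movement of $\lambda$.

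**Lemma 1.** *Suppose Assumption 1 and (6) hold, and $\|\lambda_{\tau+1}-\lambda_\tau\|\le\omega\kappa G/(42\Lambda)$ for all $\tau$. Define*
$$E_0=2\kappa G,\qquad E_{\tau+1}=(1-\omega/2)E_\tau+42\Lambda\|\lambda_{\tau+1}-\lambda_\tau\|.\tag{7}$$
*Then $\|h_\tau-\nabla F(\lambda_\tau)\|\le\sqrt2E_\tau$ for all $\tau$.*

The recursion contracts at the accelerated rate, while the coefficient of the movement is only of order $\Lambda$, the smoothness constant of $F$. To obtain both properties, the proof in Appendix B measures errors in a norm that the heavy-ball step contracts by an exact factor.

### 3.2 Convergence

We hold $\lambda$ fixed during $\tau_0\ge0$ warm-up iterations. For $\tau\ge\tau_0$ we take the clipped step
$$\lambda_{\tau+1}=\lambda_\tau-\eta\bar h_\tau,\qquad\bar h_\tau=\frac{h_\tau}{\max\{1,\|h_\tau\|/(2\kappa G)\}},\qquad\eta=\frac{\omega}{500\Lambda}.\tag{8}$$

**Theorem 1.** *Under Assumption 1 and (6), for every $K\ge1$ and $\tau_0\ge0$,*
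$$\sum_{\tau\ge\tau_0}\min\{\|\nabla F(\lambda_\tau)\|,2\kappa G\}^2\le\frac{1600\Lambda\Delta+100\kappa^2G^2e^{-\omega\tau_0}}{\omega}.\tag{9}$$
*In particular, $\nabla F(\lambda_\tau)\to0$. If $K\le8\sqrt\kappa$ and $\epsilon\le\kappa G$, then with a suitable $\tau_0$ the method identifies an iterate with $\|\nabla F\|\le\epsilon$ after*
$$O\Big(\frac{\sqrt\kappa\,\Lambda\Delta}{\epsilon^2}+\sqrt\kappa\log\frac{2\kappa G}{\epsilon}\Big)$$
*oracle calls. The implied constant is absolute.*

The proof is in Appendix C. Neither the depth nor the step size depends on $\epsilon$, and the logarithmic term is a one-time cost. Next we show that no algorithm improves the leading term.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge2$, $\rho\ge0$ and $G,\Delta>0$, and suppose*
$$\epsilon^2\le c\Lambda\Delta,\qquad\epsilon\log^{14}\Big(\frac{\ell\Lambda\Delta}{\beta\epsilon^2}\Big)\le c\kappa G.\tag{10}$$
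*Then there is a distribution over problems of a fixed finite dimension, satisfying Assumption 1 with $\lambda_0=0$, on which every randomized algorithm making at most $c\sqrt\kappa\,\Lambda\Delta/\epsilon^2$ oracle calls outputs a point with $\|\nabla F\|\ge2\epsilon$ with probability at least $0.99$. In these problems $g(\cdot,\lambda)$ is globally $\alpha$-strongly convex, $w^*(0)=0$, and $\nabla_\lambda f=0$.*

Since $w^*(0)=0$, the initialization (6) is free on these problems. Thus, whenever (10) holds and $\log(2\kappa G/\epsilon)\le\Lambda\Delta/\epsilon^2$, and in particular for all small $\epsilon$, the oracle complexity is
$$\Theta\Big(\kappa^{5/2}\Big(\beta+\frac{\rho G}{\alpha}\Big)\frac{\Delta}{\epsilon^2}\Big),$$
with or without Hessian-vector products and randomization.

Apart from the logarithm, (10) excludes only trivial accuracies. If $\epsilon^2\ge8\Lambda\Delta$, then $\lambda_0$ is already $\epsilon$-stationary, because $F$ is $4\Lambda$-smooth. If $\nabla_\lambda f=0$, then $\|\nabla F\|\le\kappa G$ everywhere. By comparison, [6] takes $G=\beta$ and requires $1\le\rho/\alpha\le\kappa^2$ and $\epsilon\le c\min\{\beta,\sqrt{\beta\Delta}\}$. For extremely large $\Delta$, that range contains accuracies that the logarithm in (10) excludes.

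The proof is in Appendix D; here we describe the idea and its sources. We use a zero-chain [10], a function whose coordinates must be discovered one at a time. Following [5], each link passes through a quadratic system that amplifies it by $\kappa$ and delays it by $\sqrt\kappa$ calls. To gain the further factor $\rho G/(\alpha\beta)$, the nonconvex chain must be encoded in $g$. Auxiliary scalar variables do this in [6, 11], but one such variable can carry only a function of small amplitude. Zhang et al. [6] therefore use a hierarchy of scales, with monotone chains and radial penalties, and lose a polylogarithmic factor.

Our new ingredient is a binary tree in which the weights of sibling subtrees sum to at most one. Derivative bounds then add over levels instead of multiplying, and the losses form a convergent series, however deep the tree is. Our treatment of randomized queries is in the spirit of the reduction to block Krylov methods in [12].

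### 3.3 Relationship with implicit differentiation

If $w_t=w^*$, then (4) is the heavy-ball method for the linear system in (2). Retaining the adjoint therefore makes truncated back-propagation a form of warm-started implicit differentiation. Adjoint reuse is not new. It appears in piggyback iterations [13] and in the bilevel methods of [2, 14, 15]. Bounding error norms before squaring them is also the approach of [3]. The contribution of Theorem 1 is that the full benefit of momentum survives when $\lambda$ moves after every step.

## 4 TOY PROBLEM

The following example concerns unmodified $1$-RMD in the finite-horizon setting of [1]. For $w,\lambda\in\mathbb R^2$, let
$$g=\tfrac12w^\top Hw-\lambda^\top Cw,\qquad f=\sqrt{1+w^\top Qw},$$
$$H=\begin{pmatrix}1&0\\0&8\end{pmatrix},\qquad C=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad Q=\begin{pmatrix}1&-2\\-2&5\end{pmatrix}.$$
Let $w_T(\lambda)$ be the result of $T$ gradient steps of size $\gamma$ on $g$ from $0$, and let $F_T(\lambda)=f(w_T(\lambda))$. The $1$-RMD estimate is $\gamma C\nabla f(w_T)$. The problem is smooth and deterministic, $g$ is strongly convex, $C$ is invertible, and $\nabla_\lambda f=0$. Hence the hypotheses of [1, Theorem 2] hold.

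**Proposition 2.** *If $0<\gamma\le1/8$ and $T\ge3/\gamma$, then for every $\lambda_0\neq0$ and all positive outer step sizes, $1$-RMD satisfies $\inf_\tau\|\nabla F_T(\lambda_\tau)\|>0$.*

The proof is in Appendix E. Thus [1, Theorem 2] fails for arbitrarily small $\gamma$ and all large $T$. The gap is in the proof of its descent lemma, which bounds $\|A^k-c^kI\|$ by $\|A-cI\|^k$. The example satisfies Assumption 1, so Theorem 1 applies to the corresponding problem (1).

## 5 CONCLUSION

With momentum and a retained adjoint, truncated back-propagation reaches exact stationarity at every depth. At depths from $1$ to $8\sqrt\kappa$, its leading cost is optimal up to an absolute constant.

Our results concern noiseless oracles. They do not cover the freshly sampled lower-level problems allowed in [1, Theorem 1], where there is no persistent adjoint to retain. Nor do they settle the logarithmic factors in the noise terms of [6]. We have not optimized the constants or tested the method experimentally.

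# Appendix

Auxiliary notation is local to each appendix.

## A Proof of Proposition 1

The reverse-mode recursion for $\mathcal S$ through (3) is
$$a_t=a_{t+1}-\gamma H_t(a_{t+1}+b_{t+1})+\nabla_wf(w_t,\lambda),\qquad b_t=(1-\theta)(a_{t+1}+b_{t+1}).$$
Step $t$ contributes $\nabla_\lambda f(w_t,\lambda)-\gamma\Gamma_t(a_{t+1}+b_{t+1})$ to $\mathrm d_\lambda\mathcal S$, which is the summand in (5). Under the stated invertible change of variables,
$$q_t=\gamma a_t-\theta v_{t+1}=(1-\theta)q_{t+1}-\gamma\big(H_tv_{t+1}-\nabla_wf(w_t,\lambda)\big)$$
and $v_t=\gamma a_t+(1-\theta)v_{t+1}=v_{t+1}+q_t$. This is (4). ∎

## B Proof of Lemma 1

We first bound the movement of the targets $w^*$ and $v^*$.

**Lemma B.1.** *Let $\delta=\|\lambda'-\lambda\|$, and let primes denote quantities at $\lambda'$. Then*
$$\|H'-H\|\le2\kappa\rho\delta,\qquad\|H'(v^{*\prime}-v^*)\|\le2\kappa\ell\delta,\qquad\|\nabla F(\lambda')-\nabla F(\lambda)\|\le4\Lambda\delta .$$
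*If $2\kappa\rho\delta\le\alpha$, then also $\|H'(w^{*\prime}-w^*)\|\le2\beta\delta$.*

*Proof.* By the implicit function theorem, $w^*$ has Jacobian $-H^{-1}\Gamma^\top$, of norm at most $\kappa$. So $\lambda\mapsto(w^*(\lambda),\lambda)$ is $2\kappa$-Lipschitz, which gives the first bound. The second follows from $\|v^*\|\le G/\alpha$ and
$$H'(v^{*\prime}-v^*)=\nabla_wf'-\nabla_wf-(H'-H)v^*.$$
By (2), the change in $\nabla F$ is at most $2\kappa\ell\delta+\beta\cdot2\kappa\ell\delta/\alpha\le4\Lambda\delta$.

For the last bound, integrate the Jacobian of $w^*$ along the segment from $\lambda$ to $\lambda'$. Every Hessian $\tilde H$ along it satisfies $\|H'\tilde H^{-1}\|\le1+2\kappa\rho\delta/\alpha\le2$. ∎

For $\alpha I\preceq H\preceq\beta I$, put $X=\gamma H$ and define
$$\|(e,p)\|_H^2=\theta^{-2}\big(e^\top Xe+e^\top(\theta I-X)p+(1-\theta)\|p\|^2\big).$$

**Lemma B.2.** *This defines a norm with the following properties.*

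1. *$\|e\|\le\sqrt2\|(e,p)\|_H$, $\ \|p\|\le\|(e,p)\|_H$, and $\|(e,0)\|_H^2=e^\top He/\alpha\le\|He\|^2/\alpha^2$.*
2. *If $p^+=(1-\theta)p-\gamma(He+r)$ and $e^+=e+p^+$, then*
$$\|(e^+,p^+)\|_H\le(1-\theta/2)\|(e,p)\|_H+\theta\|r\|/\alpha.$$
3. *$\|\cdot\|_{H'}\le(1+2\|H'-H\|/\alpha)\|\cdot\|_H$.*

*Proof.* Note that $\theta^2=\gamma\alpha$ and $\theta\le1/2$. In an eigenbasis of $H$, the quadratic form in parentheses splits into scalar forms
$$\mathcal Q(e,p)=xe^2+(\theta-x)ep+(1-\theta)p^2,\qquad x\in[\theta^2,1/4].$$
Since $|\theta-x|\le\sqrt x$,
$$\mathcal Q\ge xe^2-\sqrt x|ep|+p^2/2\ge\max\{xe^2/2,\ p^2/4\}.$$
This proves positivity and the first two inequalities of part 1. The last one follows from $H\preceq H^2/\alpha$.

For $r=0$, the step acts on $s=(e,p)$ by $\mathcal M=\begin{pmatrix}1-x&1-\theta\\-x&1-\theta\end{pmatrix}$, which has determinant $1-\theta$. Expanding shows $\mathcal Q(s)=\det[\mathcal Ms,\ s]$. Hence $\mathcal Q(\mathcal Ms)=(1-\theta)\mathcal Q(s)$. The residual adds $-\gamma(r,r)$, whose norm is $\gamma\|r\|/\theta=\theta\|r\|/\alpha$. This proves part 2.

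Finally, by part 1,
$$\|s\|_{H'}^2-\|s\|_H^2=\frac{e^\top(H'-H)(e-p)}{\alpha}\le\frac{4\|H'-H\|}{\alpha}\|s\|_H^2,$$
which gives part 3. ∎

We now prove Lemma 1. In iteration $\tau$, take $H,w^*,v^*$ at $\lambda_\tau$ and let
$$x=\|(w_0-w^*,p_0)\|_H,\qquad y=\|(v_K-v^*,q_K)\|_H,\qquad\xi=\ell x+\zeta_\tau,\qquad\mathcal E_\tau=\beta y+16\kappa\xi .$$
The step restriction and (7) give $E_\tau\le2\kappa G$ for all $\tau$. We show by induction that $\mathcal E_\tau\le E_\tau$. Initially $y\le G/\alpha$ and $\xi\le G/16$, so $\mathcal E_0\le2\kappa G$. Now assume the claim at $\tau$. Then $x\le G/(8\ell)$, and therefore $\rho x\le\alpha/8$.

**Forward pass.** Let $x_t=\|(w_t-w^*,p_t)\|_H$. Step (3) has the form in Lemma B.2(2), with $\|r\|\le\rho\|w_t-w^*\|^2/2\le\rho x_t^2$. Induction on $t$ gives $x_{t+1}\le(1-\theta/4)x_t$. Thus $x_t\le x$ and $x_K\le(1-\omega)x$.

**Backward pass.** Let $y_t=\|(v_t-v^*,q_t)\|_H$. Apart from the product error, the residual in (4) is
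$$(H_t-H)v_{t+1}-\big(\nabla_wf(w_t,\lambda)-\nabla_wf(w^*,\lambda)\big).$$
Since $\|v_{t+1}\|\le G/\alpha+\sqrt2y_{t+1}$, the whole residual has norm at most
$$\sqrt2\ell x+2\rho xy_{t+1}+\zeta_\tau\le2\xi+\alpha y_{t+1}/4.$$
So $y_t\le(1-\theta/4)y_{t+1}+2\theta\xi/\alpha$, and hence
$$y_t\le y+8\xi/\alpha,\qquad y_0\le(1-\omega)y+8\omega\xi/\alpha .$$

**Gradient error.** Write $\Gamma_tv_{t+1}-\Gamma v^*=(\Gamma_t-\Gamma)v^*+\Gamma_t(v_{t+1}-v^*)$. Each summand of (5) then differs from $\nabla F(\lambda_\tau)$ by at most
$$\sqrt2\ell x+\zeta_\tau+\sqrt2\beta y_{t+1}\le\sqrt2(\beta y+9\kappa\xi)\le\sqrt2E_\tau .$$

**Moving $\lambda$.** After the two passes,
$$\beta y_0+16\kappa(\ell x_K+\zeta_{\tau+1})\le(1-\omega)\beta y+(16-8\omega)\kappa\xi\le(1-\omega/2)E_\tau .$$
Let $\delta=\|\lambda_{\tau+1}-\lambda_\tau\|$. The step restriction implies $2\kappa\rho\delta\le\alpha$. By Lemmas B.1 and B.2, changing the norm costs a factor of at most $1+4\kappa\rho\delta/\alpha$. Changing the targets adds at most $2\kappa\delta$ to the forward error and $2\kappa\ell\delta/\alpha$ to the backward error. Therefore
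$$\mathcal E_{\tau+1}\le(1-\omega/2)E_\tau+\frac{4\kappa\rho\delta}{\alpha}\,2\kappa G+32\Lambda\delta+2\Lambda\delta\le E_{\tau+1}.\qquad∎$$

## C Proof of Theorem 1

Clipping ensures the step restriction of Lemma 1. The warm-up gives $E_{\tau_0}^2\le4\kappa^2G^2e^{-\omega\tau_0}$. For $\tau\ge\tau_0$,
$$E_{\tau+1}=(1-\tfrac\omega2)E_\tau+\tfrac\omega2\cdot0.168\|\bar h_\tau\|.$$
All sums below run over $\tau_0\le\tau<\tau_0+R$. Squaring by convexity and summing gives
$$\sum E_\tau^2\le\frac{2E_{\tau_0}^2}{\omega}+0.03\sum\|\bar h_\tau\|^2.\tag{11}$$
We have $h_\tau^\top\bar h_\tau\ge\|\bar h_\tau\|^2$, and $F$ is $4\Lambda$-smooth. So Lemma 1 yields
$$\frac{F(\lambda_{\tau+1})-F(\lambda_\tau)}{\eta}\le-(1-2\Lambda\eta)\|\bar h_\tau\|^2+\sqrt2E_\tau\|\bar h_\tau\|\le-0.746\|\bar h_\tau\|^2+2E_\tau^2 .$$
Summing and using (11), we get $\sum\|\bar h_\tau\|^2\le(730\Lambda\Delta+6E_{\tau_0}^2)/\omega$.

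Define $c_\tau=\|\bar h_\tau\|+\sqrt2E_\tau$, which the algorithm can compute from (7). By Lemma 1, $c_\tau\ge\min\{\|\nabla F(\lambda_\tau)\|,2\kappa G\}$. By (11),
$$\sum c_\tau^2\le2.12\sum\|\bar h_\tau\|^2+\frac{8E_{\tau_0}^2}{\omega}\le\frac{1600\Lambda\Delta+25E_{\tau_0}^2}{\omega}.$$
Letting $R\to\infty$ proves (9).

For the complexity bound, choose
$$\tau_0=\Big\lceil\frac1\omega\log\frac{100\kappa^2G^2}{\epsilon^2}\Big\rceil,\qquad R=\Big\lceil\frac{1600\Lambda\Delta/\epsilon^2+1}{\omega}\Big\rceil .$$
Some $c_\tau$ is then at most $\epsilon<2\kappa G$, which certifies $\|\nabla F(\lambda_\tau)\|\le\epsilon$. For $K\le8\sqrt\kappa$ we have $\omega\ge1-e^{-K/(8\sqrt\kappa)}\ge K/(16\sqrt\kappa)$. The total of $2K(\tau_0+R)$ calls therefore has the stated order. ∎

## D Proof of Theorem 2

We construct a hard function on a tree, split it by scale, realize it as a bilevel objective, and bound the progress of one oracle call.

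The symbol $\lesssim$ hides absolute constants, and $\partial^l$ denotes the $l$-th derivative, always with $0\le l\le3$. By polarization, it suffices to bound such derivatives along unit-speed lines. Fix two nondecreasing $C^\infty$ functions:

- $\sigma$ equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$, and $\sigma'$ is symmetric and unimodal about $\frac34$. This implies $\sigma'\ge\min\{\sigma,1-\sigma\}$.
- $\psi(t)=t$ on $[-1,1]$, $\ \psi'=0$ outside $[-2,2]$, and $|\psi|\le\frac32$.

### D.1 A chain on a binary tree

Take a complete binary tree with leaves at level $1$ and root $o$ at level $J\ge2$. Number its nodes $1,\dots,2^J-1$ in post-order: left subtree, right subtree, then the node. Set
$$r_j=\frac{2^j}{j^4},\qquad\pi_j=\frac1{8j^2},\qquad D_0=0,\qquad D_j=2D_{j-1}+3r_j+\frac{r_j}{\pi_j}.$$
We will use the elementary bounds
$$D_j\le17\cdot2^j,\qquad\prod_j(1-\pi_j)^2\ge\tfrac12,\qquad r_j>\tfrac1{25},\qquad r_{j-1}\ge\tfrac12r_j,\qquad\sum_{i\ge j}r_i^{-1}\lesssim r_j^{-1}.$$

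Each node $\nu$ has two vector variables $A_\nu,B_\nu\in\mathbb R^d$. Fix a unit vector $e\in\mathbb R^d$, and write $a_\nu=e^\top A_\nu$ and $b_\nu=e^\top B_\nu$. For a node $\nu$ at level $j$ with children $L$ and $R$, define
$$\sigma_\nu=\sigma(a_\nu/r_j),\qquad P_\nu=r_j\big(\tfrac32+\psi(b_\nu/r_j)\big),$$
$$U_\nu=V_L+\sigma_LV_R+\sigma_L\sigma_RP_\nu,\qquad V_\nu=(1-\sigma_\nu)U_\nu+\sigma_\nu D_j .$$
At a leaf, set $U_\nu=P_\nu$. Informally, $\sigma_\nu$ marks the subtree of $\nu$ as finished and replaces its value by a constant. Induction shows that
$$0\le U_\nu\le D_j-r_j/\pi_j,\qquad0\le V_\nu\le D_j,\tag{12}$$
and that $U_\nu$ and $V_\nu$ are nondecreasing in all the variables $a$ and $b$.

Define weights by $W_o=1$, $\ W_L=W_\nu(1-\sigma_L)$ and $W_R=W_\nu\sigma_L(1-\sigma_R)$. Unrolling the recursion gives
$$U_o=\sum_\nu W_\nu Y_\nu,\qquad Y_\nu=D_{j-1}\sigma_L(1+\sigma_R)+\sigma_L\sigma_RP_\nu,$$
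where $Y_\nu=P_\nu$ at a leaf. For a radius $S\ge2^J$, let
$$\chi=1-\sigma\Big(\frac{\|A\|^2+\|B\|^2}{S^2}\Big),\qquad\Theta_j=\chi\sum_{\nu\text{ at level }j}W_\nu Y_\nu .$$
Thus $\chi U_o=\sum_j\Theta_j$.

**Lemma D.1.** *The following hold with constants independent of $J$, $d$ and $S$.*

1. *$\|\partial^l\Theta_j\|\lesssim2^jr_j^{-l}$.*
2. *The gradient of $\chi U_o$ with respect to the level-$j$ variables has norm $\lesssim j^4$.*
3. *Suppose $a_\nu\le1/50$ for all $\nu>i$ at some point. Near that point, every $\Theta_j$ is a smooth function of $\|A\|^2+\|B\|^2$, $\ a_1,\dots,a_i$ and $b_1,\dots,b_{i+1}$ alone.*

*Proof.* Along a unit-speed line, let $M_j^{(l)}$ be the sum of the absolute $l$-th derivatives of the level-$j$ weights. For siblings at level $j$, the factors $1-\sigma_L$ and $\sigma_L(1-\sigma_R)$ are nonnegative and sum to at most $1$. For $1\le k\le3$, their absolute $k$-th derivatives sum to at most $(c_*/r_j)^k$, with $c_*$ absolute. Leibniz's rule gives
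$$M_j^{(l)}\le\sum_{k=0}^l\binom lkM_{j+1}^{(l-k)}(c_*/r_j)^k .$$
By the binomial theorem and downward induction,
$$M_j^{(l)}\le\Big(\sum_{i\ge j}c_*/r_i\Big)^l\lesssim r_j^{-l}.$$
Also $\|\partial^lY_\nu\|\lesssim2^jr_j^{-l}$ at level $j$, and $\|\partial^l\chi\|\lesssim S^{-l}\le r_j^{-l}$. Part 1 follows.

For part 2, let the line move only level-$j$ variables. The same recursion gives $M_i^{(1)}\lesssim1/r_j$ for $i\le j$, and $M_i^{(1)}=0$ for $i>j$. Only the $Y_\nu$ at levels $j$ and $j+1$ vary, with derivatives $\lesssim2^j/r_j$. The cutoff contributes $\lesssim D_J/S\lesssim1$. The total is $\lesssim1+\sum_{i\le j}2^i/r_j\lesssim j^4$.

For part 3, each $\sigma_\nu$ with $\nu>i$ vanishes near the point, since $1/50<r_j/2$. It remains to check that for $\nu>1$ the coefficient of $P_\nu$ contains the factor $\sigma_{\nu-1}$. If $\nu$ is internal, then $\nu-1$ is its right child. If $\nu$ is a leaf, it is the leftmost leaf under some right child $R$ (possibly $R=\nu$), and $\nu-1$ is the sibling $L$ of $R$. Then $\sigma_L$ is a factor of $W_\nu$. ∎

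Let a superscript $(j)$ collect the blocks at level $j$. By Lemma D.1(2), there is an absolute $C_0\ge1$ such that the gradient of $u\mapsto(\chi U_o)(u,u)$ with respect to $u^{(j)}$ has norm at most $C_0j^4$. Put $R_k=16C_02^k$ for $k\ge1$, and fix $S=3R_J$ and $\delta_0=1/(50S)$. Define
$$\mathcal N(B)=\sum_{j=1}^J4C_0j^4\sqrt{R_j^2+\|B^{(j)}\|^2},\qquad\Psi=\mathcal N-\chi U_o,\qquad\Phi(u)=\Psi(u,u).$$

**Lemma D.2.** *We have $\Phi(0)-\inf\Phi\le17\cdot2^J$. If $|e^\top u_o|\le\delta_0\|u_o\|$, then $\|\nabla\Phi(u)\|\ge1/6$.*

*Proof.* The first claim holds because $\mathcal N$ is minimal at $0$ and $0\le\chi U_o\le D_J$.

If $\|u^{(j)}\|\ge R_j$ for some $j$, the gradient with respect to $u^{(j)}$ has norm at least $(4/\sqrt2-1)C_0j^4\ge1$. So assume $\|u^{(j)}\|<R_j$ for all $j$. Then $\chi=1$ near $(u,u)$. Moreover $|a_o|\le1/50$, so $\sigma_o=0$. For $\nu$ at level $j$, we have $a_\nu=b_\nu$, and the derivative of $\Phi$ along $e$ in block $\nu$ is
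$$\vartheta\frac{b_\nu}{4r_j}-\frac{\partial U_o}{\partial a_\nu}-\frac{\partial U_o}{\partial b_\nu}\qquad\text{for some }\vartheta\in[1/\sqrt2,1].\tag{13}$$
Both partial derivatives are nonnegative.

Call a level-$j$ node *low* if $\sigma_\nu\le\pi_j$, and *high* if $\sigma_\nu\ge1-\pi_j$. Start at the root, which is low. At each node, inspect the first child, from left to right, that is not high, and move to it if it is low. The walk stops at a low node $\nu$, at level $j$ say, with $W_\nu\ge\prod_{i\ge j}(1-\pi_i)^2$. There are two cases.

*Case 1: $\nu$ is a leaf, or both its children are high.* The coefficient of $P_\nu$ in $U_o$ is at least $1/2$. Since $\nu$ is low, $b_\nu<r_j$. If $b_\nu\ge-r_j$, then $\partial U_o/\partial b_\nu\ge1/2$, so (13) is at most $-1/4$. If $b_\nu<-r_j$, then (13) is at most $-1/(4\sqrt2)<-1/6$.

*Case 2: the inspected child $\nu'$ is neither low nor high.* Then $0<a_{\nu'}<r_{j-1}$ and $\sigma'(a_{\nu'}/r_{j-1})\ge\pi_{j-1}$. By (12), $\partial V_{\nu'}/\partial a_{\nu'}\ge1$. The coefficient of $V_{\nu'}$ in $U_o$ is at least $W_\nu(1-\pi_{j-1})\ge1/2$, and all other dependence on $a_{\nu'}$ is nondecreasing. So (13) for $\nu'$ is at most $-1/4$. ∎

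### D.2 Splitting by scale

**Lemma D.3.** *For every $m\ge J$, we can write $\Psi=\sum_{k=1}^m\Psi_k+\Psi_\infty+\mathrm{const}$, where $\Psi_k(0)=0$ and*
$$\|\partial^l\Psi_k\|\lesssim k^{12}2^{k(1-l)},\qquad\|\partial\Psi_\infty\|\lesssim J^5,\qquad\|\partial^2\Psi_\infty\|\lesssim J^52^{-m}.$$
*With $\Theta_k=0$ for $k>J$, the functions $\Psi_k+\Theta_k$ and $\Psi_\infty$ are smooth functions of the squared block norms.*

*Proof.* Let $n_k(x)=\sqrt{R_k^2+\|x\|^2}$. The function $\sqrt{1+\|x\|^2}-\sqrt{4+\|x\|^2}$ and its first three derivatives are bounded independently of the dimension. By scaling, $\|\partial^l(n_k-n_{k+1})\|\lesssim2^{k(1-l)}$. Take
$$\Psi_k=-\Theta_k+\sum_{j\le\min\{k,J\}}4C_0j^4(n_k-n_{k+1})(B^{(j)})-\mathrm{const},\qquad\Psi_\infty=\sum_{j\le J}4C_0j^4n_{m+1}(B^{(j)}),$$
with each constant chosen so that $\Psi_k(0)=0$. The sum telescopes. The bounds follow from Lemma D.1(1), together with $\|\partial n_k\|\le1$ and $\|\partial^2n_k\|\le1/R_k$. ∎

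### D.3 The bilevel problem

For a large absolute constant $C_1$, set
$$s=\frac{C_1\epsilon}{\Lambda},\qquad J=\Big\lfloor\log_2\frac{\Lambda\Delta}{204C_1\epsilon^2}\Big\rfloor,\qquad m=J+\Big\lceil\log_2\frac\ell\beta\Big\rceil,\qquad n=\max\Big\{1,\Big\lfloor\frac{\sqrt\kappa}{24}\Big\rfloor\Big\}.$$
The constants hidden in $\lesssim$ do not depend on $C_1$. We choose $C_1$ first and $c$ afterwards. By (10), a small $c$ ensures that $J\ge2$ and that $m^{14}\epsilon/(\kappa G)$ is below any prescribed absolute constant. We will construct a problem with
$$F(\lambda)=12\epsilon s\,\Phi(\lambda/s)+\mathrm{const}.\tag{14}$$
By Lemma D.2, its initial gap is at most $204\epsilon s2^J\le\Delta$.

**The quadratic part.** Each node has blocks $\lambda_\nu,w_{\nu,1},\dots,w_{\nu,n}\in\mathbb R^d$. Let $\bar\alpha=5\alpha/4$. Let $\mu_1=\mu_n=\sqrt n$, and $\mu_k=1$ otherwise. Define
$$g_0=\frac{\bar\alpha}2\|w\|^2+\frac\beta{64}\sum_\nu\sum_{k<n}\Big\|\frac{w_{\nu,k+1}}{\mu_{k+1}}-\frac{w_{\nu,k}}{\mu_k}\Big\|^2-\frac\beta8\sum_\nu\lambda_\nu^\top w_{\nu,1}.$$
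For each node and each coordinate of $\mathbb R^d$, the Hessian in $w$ is $\bar\alpha I+\frac\beta{32}\mathcal L$, where $y^\top\mathcal Ly=\sum_{k<n}(t_{k+1}-t_k)^2$ and $t_k=y_k/\mu_k$. Since $\|\mathcal L\|\le4$, we have $\|\nabla^2g_0\|\le\bar\alpha+\beta/4$.

The kernel of $\mathcal L$ is spanned by $\mu$, and $\|\mu\|^2=3n-2$. For $y\perp\mu$,
$$\|y\|^2\le\|y-t_1\mu\|^2=\sum_k\mu_k^2(t_k-t_1)^2\le3n^2\,y^\top\mathcal Ly .$$
So the inverse Hessian is within $96n^2/\beta$ of $\mu\mu^\top/(\bar\alpha\|\mu\|^2)$. For $n\ge2$, its $(1,1)$ and $(n,1)$ entries are therefore at least $\frac4{15\alpha}-\frac1{6\alpha}=\frac1{10\alpha}$. They are at most $1/\alpha$, and both bounds are immediate for $n=1$. Hence the minimizer $\hat w(\lambda)$ of $g_0$ satisfies
$$\hat w_{\nu,1}=\kappa_1\lambda_\nu,\qquad\hat w_{\nu,n}=\kappa_n\lambda_\nu,\qquad\text{with }\kappa_1,\kappa_n\in[\kappa/80,\kappa/8].$$

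From now on we regard $\Psi$ and its pieces as functions of $w$, through
$$A_\nu=\frac{w_{\nu,n}}{\kappa_ns},\qquad B_\nu=\frac{w_{\nu,1}}{\kappa_1s}.$$
This linear map has norm $\lesssim1/(\kappa s)$. It gives $A=B=\lambda/s$ at $w=\hat w(\lambda)$.

**Case $\rho G/\alpha\le\beta$.** Take $g=g_0$ and $f=12\epsilon s\Psi$. Lemma D.3 gives $\|\partial\Psi\|\lesssim m^{13}$ and $\|\partial^2\Psi\|\lesssim1$. Therefore
$$\|\nabla f\|\lesssim\frac{\epsilon m^{13}}\kappa,\qquad\|\nabla^2f\|\lesssim\frac{\epsilon}{\kappa^2s}=\frac\ell{C_1}\le\frac{2\beta}{C_1}.$$
Our choice of constants gives $\|\nabla f\|\le G$ and $\|\nabla^2f\|\le\beta$. So Assumption 1 and (14) hold.

**Case $\rho G/\alpha>\beta$.** Add scalar lower-level variables $z_1,\dots,z_m$. With
$$G_k=\frac G{4k},\qquad s_k=2^k\kappa s,\qquad\phi_k(w)=\frac{12\epsilon s}{G_k}\Psi_k,$$
define
$$f=\sum_kG_kz_k+12\epsilon s\Psi_\infty,\qquad g=g_0+\bar\alpha\sum_k\Big(\frac{z_k^2}2+\Pi_k\Big),\qquad\Pi_k=\frac{\phi_k^2}2-s_k\psi\Big(\frac{z_k}{s_k}\Big)\phi_k .$$
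Put $\epsilon_k=k^{13}\epsilon/(\kappa G)$. Lemma D.3 gives $\|\partial^l\phi_k\|\lesssim\epsilon_ks_k^{1-l}$. For small $c$ we have $\epsilon_k\le1$ and $|\phi_k|<s_k$. Leibniz's rule then gives $\|\partial^l\Pi_k\|\lesssim\epsilon_ks_k^{2-l}$. Using $\sum_kk^{13}2^{-k}<\infty$ and $\ell\le2\rho G/\alpha$, we get
$$\bar\alpha\sum_k\|\partial^2\Pi_k\|\lesssim\alpha\frac{m^{14}\epsilon}{\kappa G},\qquad\bar\alpha\sum_k\|\partial^3\Pi_k\|\lesssim\frac{\alpha\epsilon}{\kappa^2Gs}=\frac{\alpha\ell}{C_1G}\le\frac{2\rho}{C_1}.$$
We choose the constants so that these two sums are at most $\alpha/4$ and $\rho$. Then $g$ is $\alpha$-strongly convex in $(w,z)$ and its Hessian is $\rho$-Lipschitz. Since $\kappa\ge2$, also $\|\nabla^2g\|\le3\alpha/2+\beta/4\le\beta$.

The linear part of $f$ has gradient norm at most $G/2$. The remaining part has gradient norm $\lesssim\epsilon J^5/\kappa$ and Hessian norm $\lesssim\ell J^52^{-m}/C_1\lesssim\beta/C_1$. So $\|\nabla f\|\le G$ and $\|\nabla^2f\|\le\beta$.

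Finally, consider the point $w=\hat w(\lambda)$, $z_k=\phi_k(\hat w(\lambda))$. Because $|\phi_k|<s_k$, we have $z_k^2/2+\Pi_k=(z_k-\phi_k)^2/2$ near this point. It is therefore stationary for $g(\cdot,\lambda)$, and hence the unique minimizer. Substituting it into $f$ gives (14).

In both cases $f$ does not depend on $\lambda$, and the lower-level minimizer at $\lambda=0$ is $0$.

### D.4 The progress of one oracle call

Give the block $w_{\nu,k}$ the *rank* $(\nu-1)n+k$, and give $\lambda_\nu$ the rank of $w_{\nu,1}$. Let $Z\subset\mathbb R^d$ be a subspace onto which $e$ has a projection of norm at most $\delta_0$. Call a vector *$t$-admissible* if its blocks of rank at most $t$ lie in $Z+\mathbb Re$ and its other blocks lie in $Z$. The coordinates $z_k$ are unrestricted.

**Lemma D.4.** *If the point and direction of a call are $t$-admissible, then the returned vectors are $(t+1)$-admissible.*

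*Proof.* The quadratic $g_0$ couples only blocks whose ranks differ by at most one, and it does so through multiples of the identity. So its contributions are $(t+1)$-admissible.

Let $i=\lfloor t/n\rfloor$. For $\nu>i$, the block $w_{\nu,n}$ has rank $\nu n>t$, so $|a_\nu|\le\delta_0\|A_\nu\|$. If $\|A\|^2+\|B\|^2>S^2$, all $\Theta_j$ vanish near the point. Otherwise $|a_\nu|\le1/50$ for all $\nu>i$, and Lemma D.1(3) applies.

In either case, $f$ and $g-g_0$ are locally smooth functions of $z$, the squared block norms, $a_1,\dots,a_i$ and $b_1,\dots,b_{i+1}$. These $a$'s and $b$'s belong to blocks of rank at most $t+1$. By the chain rule, each block of a gradient or Hessian-vector product of such a function is a linear combination of the same block of the point, the same block of the direction, and $e$. The vector $e$ occurs only in blocks of rank at most $t+1$. ∎

The hard distribution is obtained by rotating every block with an independent Haar-distributed orthogonal matrix. This preserves Assumption 1 and the additional properties in the theorem. By conditioning on its random seed, we may assume that the algorithm is deterministic. Suppose it makes at most $t_*=(2^J-2)n$ calls.

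We sample the rotations as they are needed. For each block with rotation $Q$, keep the subspace $\mathcal H$ on which $Q$ has been determined, starting from $\mathcal H=\{0\}$. By invariance of Haar measure, given the past, the restrictions $Q:\mathcal H^\perp\to(Q\mathcal H)^\perp$ are uniform and independent across blocks. The interaction can therefore be generated as follows.

- When the algorithm submits a block outside $Q\mathcal H$, its new orthogonal unit direction needs a uniform preimage in $\mathcal H^\perp$. Use the normalized projection of a fresh standard Gaussian vector. This enlarges $\mathcal H$ by the span of that Gaussian vector.
- The unrotated answer is then determined. If one of its blocks lies outside $\mathcal H$, add it to $\mathcal H$, and draw the image of the new unit direction uniformly from the unit sphere of the old $(Q\mathcal H)^\perp$.

We treat the output as one more submitted vector. At most $2t_*+1$ Gaussian vectors are needed per block, so their total number $n_G$ does not depend on $d$. Draw them all in advance and let $Z$ be their span. The squared norm of the projection of $e$ onto $Z$ has mean $n_G/d$. For $d\ge100n_G/\delta_0^2$, Markov's inequality shows that the projection has norm at most $\delta_0$ with probability at least $0.99$.

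On this event, Lemma D.4 and induction show that after $t$ calls, $\mathcal H\subset Z$ for blocks of rank greater than $t$, and $\mathcal H\subset Z+\mathbb Re$ for the others. The block $\lambda_o$ has rank $t_*+1$, so the unrotated output has $\lambda_o\in Z$. Thus $|e^\top\lambda_o|\le\delta_0\|\lambda_o\|$, and Lemma D.2 with (14) gives $\|\nabla F\|\ge2\epsilon$ at the output.

Finally, $n\ge\sqrt\kappa/48$, so for small $c$,
$$t_*\ge2^{J-1}\frac{\sqrt\kappa}{48}\ge\frac{c\sqrt\kappa\,\Lambda\Delta}{\epsilon^2}.\qquad∎$$

## E Proof of Proposition 2

We have $w_T=PC^\top\lambda$, where $P=\mathrm{diag}(p_1,p_2)$ and
$$p_1=1-(1-\gamma)^T\ge1-e^{-3}>\tfrac78,\qquad0<p_2=\tfrac18\big(1-(1-8\gamma)^T\big)\le\tfrac18 .$$
Let $u_\tau=w_T(\lambda_\tau)$, so that $u_0\neq0$. An outer step of size $\eta_\tau>0$ gives
$$u_{\tau+1}=(I-c_\tau\mathcal M)u_\tau,\qquad c_\tau=\frac{\eta_\tau\gamma}{f(u_\tau)}>0,\qquad\mathcal M=PC^\top CQ=P\begin{pmatrix}-3&8\\-8&21\end{pmatrix}.$$
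The matrix $\mathcal M$ has determinant $p_1p_2>0$ and trace $21p_2-3p_1<0$. So each eigenvalue $\mu$ has negative real part, and $|1-c_\tau\mu|>1$.

In a complex basis that makes $\mathcal M$ upper triangular, consider the last coordinate in which $u_0$ is nonzero. Every step multiplies this coordinate by such a factor. Hence $\|u_\tau\|$ stays bounded away from zero. The same is true of
$$\|\nabla F_T(\lambda_\tau)\|=\frac{\|CPQu_\tau\|}{\sqrt{1+u_\tau^\top Qu_\tau}},$$
because $CPQ$ is invertible. ∎
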